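# Exact Online Markov Decoding: Polynomial Merging Bounds and Logarithmic Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, an online Markov decoder with latency $L$ loses a fraction of order $1/L$ of the optimal reward. We show that this loss disappears when the observations are noisy. Consider an ergodic model of order $n$ with $K$ states in which the log-likelihood ratio of any two states is anti-concentrated. With high probability, latency $\tau\cdot O(\log T)$ suffices to output the exact Viterbi path of $T$ observations, where $\tau$ is polynomial in $K^n$ and nearly quadratic in the ratio of switching cost to noise. This covers every ergodic hidden Markov model with distinct Gaussian emissions, as well as time-varying rewards and smoothed adaptive adversaries with bounded memory. For first order models with independent noise we determine the optimal latency up to a constant factor. The main tool is a lower bound on the entropy of partial sums of any process whose past and future share little information.

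## 1 Introduction

Markov models are used to label sequences in communication, speech and genomics. The labels $y_1,\dots,y_T$ take values in a set of $K$ states. In a model of order $n$, decoding means finding

$$y^*\in\arg\max_y\ \sum_{t=1}^T R_t(y_t\mid y_{t-n},\dots,y_{t-1}).$$

For a hidden Markov model (HMM), the reward $R_t$ is a log transition probability plus the log-likelihood of the $t$-th observation. The Viterbi algorithm [1] finds $y^*$ after reading the whole input. An online algorithm with *latency* $L$ must instead commit to its $t$-th label having seen only $R_1,\dots,R_{t+L}$.

Garg and Pichkhadze [2], building on Jayram et al. [3], studied this problem for worst-case rewards. For a fixed order and diameter, they showed that the best competitive ratio is $1+\Theta(1/L)$. This allows a log-likelihood gap of order $T/L$ and gives no guarantee on individual labels. In their genome experiment, however, latency about 20 reproduced more than 95% of the Viterbi labels. How much latency does it take to get the Viterbi labels themselves on noisy data?

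Short latency suffices when the candidate paths kept by the Viterbi algorithm merge quickly [4]. For convolutional codes, the required depth has been estimated from the structure of the code [5, 6]. Šrámek, Brejová and Vinař [7] proved that the maximum depth is $\Theta(\log T)$ for symmetric two-state HMMs, and asked for an analysis of models with many states. Caliebe and Rösler [8], Lember and Koloydenko [9], and Lember and Sova [10] proved eventual merging by waiting for a special block of observations that forces the path through one state. These results need structural conditions, and they do not bound the wait by a polynomial in the model parameters. For example, [9] requires each state to dominate all others on some observations, which can fail for three Gaussian states. To our knowledge, no general polynomial bound was known even for Gaussian HMMs.

### Our contributions

We prove a polynomial merging bound for ergodic models of every order. Beyond a first moment bound, we require only that the reward difference between two states is unlikely to fall in any short interval. The rewards of different states may be arbitrarily correlated. In particular, all of them may be functions of one scalar observation.

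It follows that the Peek Search algorithm of [2], run without discounting, is exact with latency logarithmic in $T$. Its error rate and its loss per step decay exponentially in $L$. We also give a sharp bound for independent noise, and lower bounds showing that the logarithm, the polynomial dependence on $K$, and an anti-concentration assumption are all needed.

Our plan is the one that Imry and Ma [11] proposed for disordered spin systems (see [12, 13] for rigorous versions). Two optimal paths that never meet must have nearly equal scores, yet noise should drive their scores apart like a random walk. The difficulty is that the paths are chosen after the noise is seen, so their score increments could cancel. We overcome this by observing that a piece of an optimal path is determined by its endpoints and the local rewards. Hence only $O(\log K^n)$ bits pass across any point in time, and we prove that so little information cannot sustain the cancellation.

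## 2 Overview of our results

**Paths.** Let $K\ge2$. A *context* is an allowed $n$-tuple of states, so there are at most $N=K^n$ contexts. A *move* is an allowed $(n+1)$-tuple, which leads from one context to the next. A path on the window $(a,b]$ is a sequence of contexts $c_a,\dots,c_b$ joined by moves. Its *score* is the sum of the rewards of these moves at times $a+1,\dots,b$. Rewards are finite and the initial context $c_0$ is fixed.

We assume that each context can be reached from each context in exactly $D$ moves. If the allowed transitions form a graph in which any two states are joined by a walk of length exactly $\Delta$, we may take $D=\Delta+n-1$, the effective diameter of [2].

Ties are always broken lexicographically. A *geodesic* is the highest scoring path between two given end contexts. Every piece of a geodesic is again a geodesic. Two paths on $(a,b]$ *meet* if they have the same context at some time in $(a,b]$. The window *merges* if every two geodesics on it meet. A window merges whenever one of its subwindows does.

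**Sources.** The rewards come from a source with an internal state $s_t\in\{1,\dots,S\}$. Given the past, the law of $(R_t,s_t)$ depends only on $t$ and $s_{t-1}$. The case $S=1$ is that of independent, time-varying rewards. Larger $S$ allows hidden Markov sources and adaptive adversaries with $\log_2S$ bits of memory. The decoder need not know the source.

Write $\operatorname{osc}R_t$ for the largest difference between two rewards at time $t$. Let $\beta>0$ satisfy $\mathbb E[\operatorname{osc}R_t\mid s_{t-1}=s]\le\beta$ for all $t$ and $s$. Define

$$q(\eta)=\sup\ \mathbb P\big(R_t(e)-R_t(e')\in[x,x+\eta]\ \big|\ s_{t-1}=s\big),$$

where the supremum is over $t,s,x$ and over moves $e,e'$ that end in different states. For an HMM, $q$ measures the concentration of the pairwise log-likelihood ratios. If these have densities at most $\phi$, then $q(\eta)\le\phi\eta$.

**Table 1.** Latency needed to output $y^*$ with probability $2/3$. The lower bounds use $n=D=S=1$ and $\beta=3$. The first two hold for large $T$.

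| Setting | Lower bound | Upper bound |
|---|---|---|
| Any order, $q(\eta)\le\phi\eta$ | $\Omega(K^2\phi^2\log T)$ | $(NS)^{O_\epsilon(1)}(1+\phi D\beta)^{2+\epsilon}\log T$ |
| First order, independent noise of density at most $\phi$ | $\Omega(K^2\phi^2\log T)$ | $O((1+K\phi D\beta)^2\log T)$ |
| Only $q(\eta)\le6/K$ for small $\eta$ | $T-1$ | $T-1$ |

Section 3 states the merging theorem and Section 4 applies it to decoding. Section 5 treats independent noise and Section 6 gives the lower bounds. Complete proofs are in the supplementary material. Logarithms are natural unless a base is shown. We write $h$ for differential entropy and $I$ for mutual information.

## 3 Merging of optimal paths

Our main result needs anti-concentration at only one scale, so it also applies to finely quantized observations.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $C$, depending only on $\epsilon$, with the following property. Suppose that some $M\ge1$ satisfies*

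$$q(D\beta/M)\le (NS)^{-C}M^{-\epsilon},$$

*and let $\tau=n\lceil2M^2\rceil$. Then, whatever the source state at the start of the window,*

$$\mathbb P(\text{a window of } L \text{ steps does not merge})\le2^{-\lfloor L/\tau\rfloor}.\tag{1}$$

*In particular, if $q(\eta)\le(\phi\eta)^\alpha$ for some $\alpha\in(0,1]$ and all $\eta>0$, then (1) holds with*

$$\tau\le(NS)^{C'}(1+\phi D\beta)^{2+\epsilon},$$

*where $C'$ depends only on $\alpha$ and $\epsilon$.*

For example, consider an HMM with emissions $\mathcal N(\mu_j,\sigma^2\mathrm{Id})$ in any dimension. Suppose that the distances between the means lie in $[d_{\min},d_{\max}]$ with $d_{\min}>0$, and that allowed moves have probability at least $p_{\min}$. Condition on the true hidden sequence, so that $S=1$. Each log-likelihood ratio is then Gaussian. Its standard deviation lies between $d_{\min}/\sigma$ and $d_{\max}/\sigma$, and its mean is at most $d_{\max}^2/(2\sigma^2)$. The theorem applies with

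$$\alpha=1,\qquad \phi=\frac{\sigma}{d_{\min}},\qquad \beta=\log\frac1{p_{\min}}+\frac{d_{\max}^2}{2\sigma^2}+\frac{2d_{\max}}{\sigma}\sqrt{\log K}.$$

For distinct nondegenerate Gaussians with arbitrary covariances, the ratios are nonconstant polynomials of degree at most two. The Carbery–Wright inequality [14] then gives $\alpha=1/2$, with $\phi$ a constant divided by the smallest standard deviation of a ratio.

Theorem 1 rests on the following statement, which assumes neither stationarity nor a Markov property. For an interval $U$, write $F_U=\sum_{i\in U}F_i$.

**Theorem 2.** *Let $m\ge2$, let $Z_1,\dots,Z_m$ take values in standard Borel spaces, and let $F_i$ be an integrable real function of $Z_i$. Suppose that, for finite constants $\mathcal I$ and $h_0$,*

$$I(Z_{\le a};Z_{>a})\le\mathcal I\quad\text{for all }a,\qquad h(F_i\mid Z_{<i})\ge h_0\quad\text{for all }i.$$

*Then for every $\gamma\in(0,1/4]$, some interval $U$ satisfies*

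$$h(F_U)\ge h_0+\left(\tfrac12-2\gamma\right)\log m-A_\gamma\mathcal I-1,\qquad A_\gamma=(2+1/\gamma)\lceil\log_2(2/\gamma)\rceil.$$

*Proof of Theorems 1 and 2. (Sketch)* Join two intervals of equal length across a short gap, and condition on the gap. The entropy of the sum rises by almost $\frac12\log2$, less a multiple of the information that crosses the gap. These losses telescope over the scales, so their total is $O(\mathcal I)$. This gives Theorem 2.

Now apply it to the score difference of two geodesics that do not meet. Here $\mathcal I=O(\log NS)$, so the difference fluctuates almost like a random walk, up to a factor polynomial in $NS$. But its expected size is $O(D\beta)$, since either path could switch to the other. This bounds the length of the window. ∎

The exponent $C$ given by the proof is large, and we have not tried to optimize it.

## 4 Undiscounted Peek Search

At time $t$, the algorithm finds the highest scoring path from its current context to time $\min(t+L,T)$ and makes the first move of that path. This is the Peek Search of [2] with discount factor one. It uses none of the parameters of the source. Let $\hat y$ be its output, $ON$ the score of $\hat y$, and $OPT$ the score of $y^*$.

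**Theorem 3.** *Suppose that (1) holds and $L\ge D$. Then*

1. $\mathbb P(\hat y\ne y^*)\le T\,2^{-\lfloor L/\tau\rfloor}$;
2. $\mathbb P(\hat y_t\ne y^*_t)\le(L+1)\,2^{-\lfloor L/\tau\rfloor}$ *for every* $t$;
3. $\mathbb E[OPT-ON]\le T(D+1)\beta\,2^{-\lfloor(L-D)/\tau\rfloor}$.

*Proof. (Sketch)* If the visible window merges, the chosen move is the one that would be chosen with knowledge of the entire future. ∎

Thus latency $\max\{D,\tau\lceil\log_2(T/\delta)\rceil\}$ recovers the whole Viterbi path with probability at least $1-\delta$. The latency needed for a given error rate per label does not depend on $T$.

The bound also applies to the variable-latency algorithm of [7], which stores the Viterbi table back to the last point shared by all its candidates. The candidates at time $t$ are geodesics from $c_0$, so they agree up to time $t-L$ whenever $(t-L,t]$ merges. (The proof of Theorem 1 allows any tie-breaking rule inherited by pieces of paths.) The maximum stored depth therefore exceeds $j\tau$ with probability at most $T2^{-j}$, and the expected maximum memory is $O(N\tau\log T)$. This answers the multi-state question of [7] for sources satisfying our assumption.

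## 5 Independent noise

In smoothed analysis [15], an adversary fixes the input and independent noise is then added. For first order models, a different argument gives the optimal bound in this setting.

**Theorem 4.** *Let $n=1$ and $R_t(j\mid i)=a_t(i,j)+\xi_t(j)$. Suppose that the $a_t$ are fixed, the $\xi_t(j)$ are independent with densities at most $\phi$, and $\operatorname{osc}R_t\le\beta$ almost surely. Then (1), and hence Theorem 3, holds with $\tau=O((1+K\phi D\beta)^2)$.*

*Proof. (Sketch)* Paths that do not meet use disjoint noise variables. By the van den Berg–Kesten inequality, the probability that two such paths both exceed the median optimal score is at most $1/4$. In a long window, however, the optimal score exceeds its median by a wide margin with probability close to $1/2$. When it does, every geodesic exceeds the median. ∎

## 6 Lower bounds

Both bounds apply to all online algorithms, including randomized ones. As in [2], the constructions use time-varying rewards.

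**Theorem 5.** *Let $K$ be even, $\phi\ge1$, $K\phi\ge32$ and $T\ge(K\phi)^4$. Suppose that an algorithm with latency $L$ outputs $y^*$ with probability at least $1/2$ on every instance of Theorem 4 with $D=1$ and $\beta=3$. Then*

$$L+2>\tfrac18\left\lfloor (K\phi)^2/1024\right\rfloor\log_2T.$$

*Proof. (Sketch)* Split the states into two sides and charge for changing sides. The best noise value on a side fluctuates only by $O(1/(K\phi))$. Somewhere in the sequence, the sides therefore stay nearly tied for order $(K\phi)^2\log T$ steps. A bonus just beyond the visible window breaks the tie. ∎

Hence Theorem 4 is tight in $K$, $\phi$ and $T$, and the exponent $2+\epsilon$ in Theorem 1 cannot be lowered below 2.

**Theorem 6.** *For every even $K$ and every $T$, there is a source with $n=D=S=1$, $\beta=3$, and $q(\eta)\le6/K$ for all $\eta<K^{-2}$, on which every algorithm with $L<T-1$ fails to output $y^*$ with probability at least $1/2$.*

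*Proof. (Sketch)* Use two sides whose best scores are exactly tied until the last step. ∎

Taking $M=4K^2$ and $K$ large shows that Theorem 1 is false for $C<1-2\epsilon$. So an inverse polynomial is the right form for its hypothesis. In particular, the theorem makes no claim about small alphabets, where likelihood ratios have large atoms.

## References

[1] A. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Trans. Inf. Theory*, 1967.

[2] V. K. Garg and T. Pichkhadze. Online Markov decoding: lower bounds and near-optimal approximation algorithms. *NeurIPS*, 2019.

[3] T. S. Jayram, T. Kimbrel, R. Krauthgamer, B. Schieber and M. Sviridenko. Online server allocation in a server farm via benefit task systems. *STOC*, 2001.

[4] G. D. Forney. The Viterbi algorithm. *Proc. IEEE*, 1973.

[5] F. Hemmati and D. Costello. Truncation error probability in Viterbi decoding. *IEEE Trans. Commun.*, 1977.

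[6] I. Onyszchuk. Truncation length for Viterbi decoding. *IEEE Trans. Commun.*, 1991.

[7] R. Šrámek, B. Brejová and T. Vinař. On-line Viterbi algorithm and its relationship to random walks. arXiv:0704.0062.

[8] A. Caliebe and U. Rösler. Convergence of the maximum a posteriori path estimator in hidden Markov models. *IEEE Trans. Inf. Theory*, 2002.

[9] J. Lember and A. Koloydenko. A constructive proof of the existence of Viterbi processes. arXiv:0804.2138.

[10] J. Lember and J. Sova. Existence of infinite Viterbi path for pairwise Markov models. arXiv:1708.03799.

[11] Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 1975.

[12] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 1990.

[13] P. Dario, M. Harel and R. Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711.

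[14] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[15] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

[16] W. Beckner. Inequalities in Fourier analysis. *Ann. Math.*, 1975.

[17] H. Brascamp and E. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.*, 1976.

[18] E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 2009.

[19] E. Aras and T. Courtade. Entropy inequalities and Gaussian comparisons. arXiv:2206.14182.

[20] J. Crutchfield and D. Feldman. Regularities unseen, randomness observed: levels of entropy convergence. *Chaos*, 2003.

[21] V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.

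[22] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.*, 1985.

[23] R. Arratia, S. Garibaldi and A. Hales. The van den Berg–Kesten–Reimer operator and inequality for infinite spaces. *Bernoulli*, 2018.

# Supplementary Material

We prove Theorem 2 first and then deduce Theorem 1. The remaining proofs follow in the order of the main text.

## A Entropy of partial sums

We begin with a known entropy power inequality for dependent variables. It is the entropic form [18] of the sharp Young inequality; see [19] for an optimal version. We include the derivation to fix the constants.

**Lemma 1.** *Let $X,Y$ be integrable real variables with $h(X)$, $h(Y)$ and $I(X;Y)$ finite. For $0<\gamma<1/2$,*

$$h(X+Y)\ge\frac{h(X)+h(Y)}2+\frac{\log2}2-\gamma-\frac{I(X;Y)}{2\gamma}.$$

*The same holds with every term conditioned on a further random variable.*

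*Proof.* Let $f_1,f_2,f_3$ be probability densities, and let $\theta_1,\theta_2,\theta_3\in(0,1)$ sum to 2. The sharp Young inequality [16, 17] states that

$$\iint f_1(x)^{\theta_1}f_2(y)^{\theta_2}f_3(x+y)^{\theta_3}\,dx\,dy\le\prod_{i=1}^3\left(\frac{(1-\theta_i)^{1-\theta_i}}{\theta_i^{\theta_i}}\right)^{1/2}.$$

For $\theta=(1-\gamma,1-\gamma,2\gamma)$, the logarithm of the right side is

$$-\gamma\log2-(1-\gamma)\log(1-\gamma)+\tfrac12(1-2\gamma)\log(1-2\gamma)\le-\gamma\log2+2\gamma^2.$$

Take $f_1,f_2,f_3$ to be the densities of $X$, $Y$ and $X+Y$. Jensen's inequality with respect to the joint density of $(X,Y)$ gives

$$h(X,Y)-(1-\gamma)\big(h(X)+h(Y)\big)-2\gamma h(X+Y)\le-\gamma\log2+2\gamma^2.$$

Substitute $h(X,Y)=h(X)+h(Y)-I(X;Y)$ and rearrange. For the conditional version, apply the inequality to each conditional law and average. ∎

**Proof of Theorem 2.** Let $Z_i$ be constant for $i>m$, and write $Z_U=(Z_i)_{i\in U}$. Define interval lengths $\ell_j$ and gap lengths $g_j$ by

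$$\ell_0=1,\qquad g_j=\lfloor\gamma\ell_j\rfloor,\qquad\ell_{j+1}=2\ell_j+g_j.$$

Let $k$ be the largest integer with $2\ell_k\le m$, and put $r=\lceil\log_2(2/\gamma)\rceil$. Since $\ell_{j+r}\ge2\ell_j/\gamma$ and $g_j+g_{j+1}\le\gamma(3+\gamma)\ell_j\le\ell_j$, we have

$$g_{j+r}\ge2\ell_j\ge g_j+\ell_j+g_{j+1}.\tag{2}$$

*Information at each scale.* Put

$$J_b(g)=I(Z_{\le b};Z_{(b,b+g]}),\qquad\delta_j(b)=J_b(g_{j+r})-J_b(g_j).$$

The function $J_b$ is nondecreasing with values in $[0,\mathcal I]$. Hence $\delta_j(b)\ge0$, and telescoping gives

$$\sum_j\delta_j(b)\le r\mathcal I\qquad\text{for every }b.\tag{3}$$

Splitting the information between past and future by lag is standard; see [20, 21].

*One doubling step.* Define

$$H_j(a)=h\big(F_{(a,a+\ell_j]}\ \big|\ Z_{\le a},\,Z_{(a+\ell_j,\,a+\ell_j+g_j]}\big).$$

Since $g_0=0$, we have $H_0(a)\ge h_0$. All entropies below are bounded above by integrability, and the inequalities show inductively that they are bounded below.

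Fix $j<k$ and $a$ with $a+\ell_{j+1}\le m$. Let $U,W,U',W'$ be the consecutive intervals following $a$, of lengths $\ell_j,g_j,\ell_j,g_{j+1}$. Write $U=(a,b]$ and $U'=(a',b']$, and set $\mathcal C=(Z_{\le a},Z_W,Z_{W'})$. By the chain rule and (2),

$$\begin{aligned}
I(Z_U;Z_{W'}\mid Z_{\le a},Z_W)+I(Z_U;Z_{U'}\mid\mathcal C)
&=I(Z_U;Z_{U'},Z_{W'}\mid Z_{\le a},Z_W)\\
&\le I(Z_{\le b};Z_{U'},Z_{W'}\mid Z_W)\\
&=J_b(g_j+\ell_j+g_{j+1})-J_b(g_j)\ \le\ \delta_j(b).
\end{aligned}$$

Both terms on the left are nonnegative. Therefore

$$h(F_U\mid\mathcal C)\ge H_j(a)-\delta_j(b),\qquad I(F_U;F_{U'}\mid\mathcal C)\le\delta_j(b).$$

For $U'$, first add $Z_U$ to the conditioning, which cannot increase the entropy. By the same chain rule, conditioning on all of $W'$ instead of its first $g_j$ steps costs at most $J_{b'}(g_{j+1})-J_{b'}(g_j)$. Thus

$$h(F_{U'}\mid\mathcal C)\ge h(F_{U'}\mid Z_{\le a'},Z_{W'})\ge H_j(a')-\delta_j(b').$$

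Finally, $F_W$ is a function of $\mathcal C$, so $H_{j+1}(a)\ge h(F_U+F_{U'}\mid\mathcal C)$. Lemma 1 now yields

$$H_{j+1}(a)\ge\frac{H_j(a)+H_j(a')}2+\frac{\log2}2-\gamma-\Big(\frac1{2\gamma}+\frac12\Big)\delta_j(b)-\frac12\delta_j(b').\tag{4}$$

*Summing over scales.* Choose $a_k$ uniformly from $\{0,\dots,\ell_k-1\}$. For $j=k-1,\dots,0$, let $a_j$ be $a_{j+1}$ or $a_{j+1}+\ell_j+g_j$, according to an independent fair coin. Apply (4) at $a=a_{j+1}$.

Each of the resulting points $b,b'$ lies in $[1,2\ell_k]$ and equals $a_k$ plus an independent offset. It therefore takes each value with probability at most $1/\ell_k$. Taking expectations,

$$\mathbb EH_{j+1}(a_{j+1})\ge\mathbb EH_j(a_j)+\frac{\log2}2-\gamma-\Big(\frac1{2\gamma}+1\Big)\frac1{\ell_k}\sum_{b=1}^{2\ell_k}\delta_j(b).$$

Summing over $j$ and using (3), we obtain

$$\mathbb EH_k(a_k)\ge h_0+k\Big(\frac{\log2}2-\gamma\Big)-A_\gamma\mathcal I.$$

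We have $m/5\le\ell_k\le(2+\gamma)^k$ and $k\le\log_2m$. Consequently

$$k\Big(\frac{\log2}2-\gamma\Big)\ge\frac12\log\ell_k-\frac54\gamma k\ge\Big(\frac12-2\gamma\Big)\log m-1.$$

Choose a value of $a_k$ for which $H_k(a_k)$ is at least its mean. Dropping the conditioning cannot decrease the entropy, and the theorem follows. ∎

## B Merging of optimal paths

**Lemma 2.** *On any window, the score of an arbitrary path exceeds that of a geodesic by at most the sum of $\operatorname{osc}R_t$ over the first $D$ and last $D$ steps.*

*Proof.* This is immediate if the window has at most $2D$ steps. Otherwise, start at the first context of the geodesic and join the other path in $D$ moves. Follow that path, and use the last $D$ moves to reach the final context of the geodesic. The resulting path scores no more than the geodesic, and it differs from the other path only in those $2D$ moves. ∎

**Proof of Theorem 1.** Put

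$$m=\lceil2M^2\rceil,\qquad\eta=D\beta/M,\qquad q=q(\eta),\qquad\gamma=\epsilon/4,\qquad C=9A_\gamma+16.$$

It suffices to show that a window of $nm$ steps merges with probability at least $1/2$ from every initial source state. Applying this to consecutive subwindows gives (1).

Fix the initial source state and call the window $(0,nm]$. Let $E$ be the event that it does not merge, and suppose that $\mathbb P(E)>1/2$.

*The process.* On $E$, choose by a fixed rule an ordered pair of geodesics that do not meet. Let $X_i$ be their pair of contexts at time $ni$. It takes at most $N^2$ values.

Call $(n(i-1),ni]$ block $i$. A context lists the last $n$ states, so $(X_{i-1},X_i)$ determines the moves of both paths in this block. The two contexts in $X_i$ differ for $i\ge1$. Hence the paths are in different states at some step of each block.

Let $\zeta_1,\dots,\zeta_m$ be uniform on $[-\eta/2,\eta/2]$, independent of each other and of the source. Let $\Omega_i$ consist of $\zeta_i$ and the rewards and source states in block $i$. Set

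$$Z_i=(\Omega_i,X_{i-1},X_i),\qquad F_i=(\text{difference of the two scores in block }i)+\zeta_i.$$

We apply Theorem 2 under $\mathbb Q=\mathbb P(\cdot\mid E)$, using three comparisons of measures.

- We have $\mathbb Q\le2\mathbb P$.
- If $X$ takes values in a set of size $A$, the law of any pair $(Y,X)$ is at most $A$ times the law obtained by replacing $X$ with an independent uniform element of that set.
- Suppose that after a given step we *restart* the source from an independent uniform state. The true law is at most $S$ times the restarted law, because the new state equals the true one with probability $1/S$.

If $\mu\le A\nu$, the same holds for their images under any measurable map, and $\mathrm{KL}(\mu\|\nu)\le\log A$.

*Information across a cut.* Pieces of geodesics are geodesics, and a geodesic is determined by its endpoints and the rewards on its window. So $Z_{\le a}$ is a function of $(\Omega_{\le a},X_0,X_a)$, and $Z_{>a}$ is a function of $(\Omega_{>a},X_a,X_m)$.

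Remove the conditioning on $E$, replace the four labels by independent uniform ones, and restart the source at time $na$. The two tuples become independent. Their joint law under $\mathbb Q$ is therefore at most $2SN^8$ times a product measure. Mutual information is the smallest KL divergence to a product measure, so

$$I(Z_{\le a};Z_{>a})\le\log(2SN^8).\tag{5}$$

*Entropy of one block.* Fix $i$ and let $Y=(\Omega_{<i},X_0,X_{i-1},X_i)$, which determines $Z_{<i}$. Define a reference law $\nu$ for $(Y,F_i)$ as follows. Choose the triple of labels uniformly among the at most $N^6$ triples that can occur. Let $t$ be the first step of block $i$ at which the moves $e,e'$ specified by the labels end in different states. Run the source without conditioning on $E$, restart it after step $t$, and compute $F_i$ from the specified moves.

The three comparisons show that the $\mathbb Q$-law of $(Y,F_i)$ is at most $2SN^6\nu$.

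Under $\nu$, condition on $Y$, on the source before step $t$, and on the restarted source after step $t$. The law of $R_t$ is then its usual law given $s_{t-1}$, and

$$F_i=R_t(e)-R_t(e')+\zeta_i+\text{constant}.$$

This variable has density at most $q/\eta$. Averaging, the conditional density $\nu(\cdot\mid Y)$ is also at most $q/\eta$. The chain rule for KL divergence gives

$$\log(2SN^6)\ge-h(F_i\mid Y)-\mathbb E_{\mathbb Q}\log\nu(F_i\mid Y)\ge-h(F_i\mid Y)+\log(\eta/q).$$

Hence

$$h(F_i\mid Z_{<i})\ge h(F_i\mid Y)\ge\log(\eta/q)-\log(2SN^6).\tag{6}$$

*Partial sums are small.* Let $U$ be any interval of blocks. Both paths are geodesics on it. By Lemma 2, the absolute difference of their scores is at most a sum of $2D$ oscillations. This sum has $\mathbb Q$-expectation at most $4D\beta$.

The $\zeta_i$ are independent of $E$, and $m\le3M^2$. Therefore

$$\mathbb E_{\mathbb Q}|F_U|\le4D\beta+\eta\sqrt{m/12}\le5D\beta.$$

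Every integrable real variable $X$ satisfies $h(X)\le\log(2e\,\mathbb E|X|)$, so

$$h(F_U)\le\log(10eD\beta).\tag{7}$$

*Conclusion.* Insert (5), (6) and (7) into Theorem 2. Since $m\ge M^2$ and $\eta=D\beta/M$, we get

$$\log(1/q)\le\epsilon\log M+(A_\gamma+1)\log(2SN^8)+\log(10e^2).$$

Now $2SN^8\le(NS)^9$ and $10e^2<2^7\le(NS)^7$. Thus $\log(1/q)<\epsilon\log M+C\log(NS)$, which contradicts the hypothesis. This proves (1).

For the last assertion, choose $\epsilon'\in(0,\alpha)$ with $2\alpha/(\alpha-\epsilon')\le2+\epsilon$, and let $C$ be the constant for $\epsilon'$. The hypothesis holds for $\epsilon'$ with

$$M=\big((1+\phi D\beta)^\alpha(NS)^C\big)^{1/(\alpha-\epsilon')}.$$

Then $\tau\le3nM^2\le N^3M^2$, which has the stated form. ∎

## C Undiscounted Peek Search

**Proof of Theorem 3.** Let $\hat c_t$ be the context of the algorithm at time $t$. Let $B_t$ be the best path from $\hat c_{t-1}$ to time $T$. Every suffix of a best path is the best path from its own first context.

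Call step $t$ *safe* if $t+L\ge T$ or if $(t-1,t+L]$ merges. At a safe step the algorithm makes the first move of $B_t$. This is clear when $t+L\ge T$. Otherwise, its planned path and the restriction of $B_t$ are geodesics from the same context that meet at some time $u\ge t$. They therefore coincide up to time $u$.

1. If every step is safe, induction gives $\hat y=y^*$. Apply (1) and a union bound.

2. Suppose that all windows $(u-1,u+L]\subseteq(0,T]$ with $t-L\le u\le t$ merge. There are at most $L+1$ of them. If $t\le L+1$, every step up to $t$ is safe, so $\hat y_t=y_t^*$. Otherwise the algorithm follows $B_{t-L}$ through time $t$. This path meets $y^*$ in $(t-L-1,t]$ and coincides with it from then on. Again $\hat y_t=y_t^*$, and a union bound gives the claim.

3. Let $V_t(c)$ be the best score from context $c$ at time $t$ to time $T$, and let $\hat e_t$ be the algorithm's move. Then

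   $$OPT-ON=\sum_{t=1}^T\big[V_{t-1}(\hat c_{t-1})-R_t(\hat e_t)-V_t(\hat c_t)\big].$$

   The term for a safe step is zero. The term for an unsafe step is at most $\sum_{u=t}^{t+D}\operatorname{osc}R_u$, since one can rejoin $B_t$ at time $t+D$. Moreover, at an unsafe step the window $(t+D,t+L]$ does not merge. Given the source up to time $t+D$, this has probability at most $2^{-\lfloor(L-D)/\tau\rfloor}$. Take expectations and sum. ∎

## D Independent noise

We use the van den Berg–Kesten inequality [22], in its version for independent real variables [23]. If $A$ is an increasing event, the probability that two disjoint sets of variables each certify $A$ is at most $\mathbb P(A)^2$. Its application to disjoint paths is classical in percolation.

**Proof of Theorem 4.** Put $B=2D\beta$, $\kappa=\lceil2K\phi B\rceil$ and $m=1024\kappa^2$. On a window of $m$ steps, let $G$ be the largest score of any path. It has no atoms, so we can choose $x$ with $\mathbb P(G\ge x)=1/2$.

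Let $E$ be the event that the window does not merge. By Lemma 2, every geodesic scores at least $G-B$. On $E\cap\{G\ge x+B\}$, two paths with disjoint noise variables therefore each certify $\{G\ge x\}$. Hence

$$\mathbb P(E)\le\tfrac14+\mathbb P(G<x+B)=\tfrac34+\mathbb P(x\le G<x+B).\tag{8}$$

To bound the last term, generate $\xi_t$ by applying quantile functions to a uniform point $u_t\in[0,1]^K$. Put $d=1/(2K)$. Increasing a coordinate of $u_t$ by $d$ increases the corresponding noise value by at least $d/\phi$. Define

$$A=\{u\in[0,1-d)^K:\lfloor u_1/d\rfloor\text{ is even}\},\qquad A'=A+(d,\dots,d).$$

These are disjoint subsets of the cube, each of volume $\frac12(1-d)^{K-1}\ge\frac14$. Call step $t$ *active* if $u_t\in A\cup A'$. By Hoeffding's inequality, at least $m/4$ steps are active except with probability $e^{-m/8}$.

Condition on the set of active steps and on $u_t$ at the other steps. At each active step, also condition on the point of $A$ that equals either $u_t$ or $u_t-(d,\dots,d)$. What remains is one independent fair bit per active step.

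Changing a bit from 0 to 1 raises every path score, and hence $G$, by at least $d/\phi$. So the set of bit strings with $G\in[x,x+B)$ contains no chain of more than $\kappa$ elements. It is therefore a union of $\kappa$ antichains. By Sperner's theorem, an antichain on $v\ge1$ fair bits has probability at most $v^{-1/2}$. Thus

$$\mathbb P(x\le G<x+B)\le2\kappa/\sqrt m+e^{-m/8}\le1/8.$$

By (8), $\mathbb P(E)\le7/8$. Since $(7/8)^6<1/2$, bound (1) holds with $\tau=6m$. ∎

## E Lower bounds

**Proof of Theorem 5.** Divide the states into two sides of size $K/2$, and allow all transitions. Let each $\xi_t(j)$ be uniform on $[0,1/\phi]$.

Divide time into epochs of $L+2$ steps. At each step of an epoch except the first, give reward 1 for staying on the same side. At the last step, add a bonus of $1/2$ on a side chosen by an independent fair coin. Any steps left over carry only noise. Then $\operatorname{osc}R_t\le3$, and the optimization separates over the epochs.

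Let $x_t$ be the largest noise value on the first side minus the largest on the second. The $x_t$ are independent and symmetric. The maximum of $v$ uniform variables on $[0,1]$ has variance $v/((v+1)^2(v+2))\le v^{-2}$. Hence $\operatorname{Var}x_t\le8/(K\phi)^2$.

Call an epoch *close* if all partial sums of its $x_t$ lie in $(-1/4,1/4)$. Put $\ell=\lfloor(K\phi)^2/1024\rfloor\ge1$, and cut the epoch into $\lceil(L+2)/\ell\rceil$ pieces of at most $\ell$ steps. By Kolmogorov's inequality, the partial sums within a piece stay in $(-1/8,1/8)$ with probability at least $1/2$. By symmetry, with probability at least $1/4$ they do so and their total has any prescribed sign.

Prescribe the sign opposite to that of the running sum. The running sum then lies in $(-1/8,1/8)$ after each piece, and in $(-1/4,1/4)$ throughout. So an epoch is close with probability at least

$$p=4^{-\lceil(L+2)/\ell\rceil}.$$

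In a close epoch, $y^*$ stays on the bonus side throughout. Indeed, each maximal stretch on the other side gains less than $1/2$ from the noise. If it is the whole epoch, it loses the bonus. Otherwise it borders a change of sides, which costs 1, and different stretches border different changes.

The algorithm issues the first label of an epoch before seeing the bonus. Given the earlier epochs and its own random bits, it therefore errs on that label with probability at least $p/2$. Its probability of outputting $y^*$ is at most

$$\exp\Big(-\frac p2\Big\lfloor\frac T{L+2}\Big\rfloor\Big).$$

By averaging, this bound also holds for some fixed choice of the bonus sides, which is an instance of Theorem 4.

Suppose that $L+2\le(\ell/8)\log_2T$. Then $p\ge T^{-1/4}/4$. Since $\ell\le\sqrt T/1024$, we also have $\lfloor T/(L+2)\rfloor\ge4096\sqrt T/\log_2T$. The success probability is thus at most $\exp(-512\,T^{1/4}/\log_2T)<1/2$, a contradiction. ∎

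**Proof of Theorem 6.** Identify each state $j\in\{1,\dots,K\}$ with a pair consisting of one of two sides and a letter $a_j\in\{1,\dots,K/2\}$. Allow all transitions, and let the observations $w_t$ be independent uniform letters. State $j$ earns 1 if $a_j=w_t$, and earns $jw_t/K^2\le1/2$ otherwise. At times $t>1$, add 1 for staying on the same side. At time $T$, add a bonus of 1 on an independent uniformly chosen side. Then $\operatorname{osc}R_t\le3$.

Consider two moves ending in $j\ne j'$, and condition on the bonus side. Unless $w_t\in\{a_j,a_{j'}\}$, their reward difference is a constant plus $(j-j')w_t/K^2$. An interval of length less than $K^{-2}$ therefore captures at most three values of $w_t$. This gives $q(\eta)\le6/K$.

The unique optimal path stays on the bonus side and matches every observed letter. If $L<T-1$, the first output label is independent of the bonus side, so it is wrong with probability at least $1/2$. ∎
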